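# Influence Cycles and the Limits of Mechanism Design for Investment Regulation under Herding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Investors who imitate one another form a network, and a regulator who wants to weaken their herding does not know how strongly each of them herds. Wang and Zhao designed a regulatory mechanism for one leader and one follower. We study arbitrary networks of exponential-utility investors who choose deterministic investment schedules. The regulator maximizes the followers' expected total fund, can remove a bounded fraction of each follower's herding at no cost, and can pay unlimited compensation based on reports. Followers may misreport in either direction. We characterize exactly when the first-best policy is ex post incentive compatible. On acyclic networks it always is. On every network that has a cycle and in which the leaders reach all followers, there is an open set of risk coefficients for which no incentive compatible mechanism guarantees any positive share of the first-best gain. Over markets with $n+1$ distinct risk coefficients, the best guaranteed share of total welfare is exactly $1/n$, and a lottery that ignores all reports attains it. Finally, a bonus linear in the expected funds of the investors whom a follower imitates restores the first best on every network.

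## 1. Introduction

On social investment platforms, an investor who copies others is often copied in turn. A policy that weakens one investor's herding therefore travels through the network and may come back to its starting point. Whether the policy helps depends on how strongly the other investors herd, which only they know. A theory of herding regulation must say when they can be induced to reveal it.

### 1.1 Optimal Investment under Mutual Herding

Wang and Zhao (2024) add to the problem of Merton (1969) a penalty for deviating from a leader's decision. Wang and Zhao (2025) extend this model to a network game, whose equilibrium is a nonlinear analogue of the opinion model of Friedkin and Johnsen (1990). For that linear model, Abebe et al. (2018, 2020) study a fully informed planner who changes the agents' susceptibilities. They show that extreme interventions are optimal, and that the right direction for an agent does not depend on her own susceptibility. None of these works considers strategic reports.

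### 1.2 Network Regulation and Mechanism Design

The closest work is Wang and Zhao (2026). There, a single follower reports her herd coefficient, and the regulator weakens her herding and compensates her. Markets with more than two investors are left open.

Other work on network intervention uses different instruments. Galeotti et al. (2020) change marginal returns, Bloch and Shabayek (2020) assign actions to agents with private network positions, and Zhang et al. (2026) set prices by polling strategic agents.

In our problem, one follower's private coefficient affects the payoffs of the others. With such interdependent values, efficient rules can fail to be implementable (Dasgupta and Maskin, 2000; Jehiel and Moldovanu, 2001). The same can happen with one agent when the principal's objective runs against the agent's incentives (Guesnerie and Laffont, 1984). These results do not say which networks can be regulated or how much welfare is lost. We use the cyclic incentive inequalities of Rochet (1987) to answer both questions.

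We work with deterministic decisions, a costless proportional policy, misreports in both directions, and ex post incentive compatibility. Our contributions are as follows.

- We give a necessary and sufficient condition for implementing the first best (Theorem 4). The obstacle comes from the followers who are left *unregulated*: before compensation, the truth is their worst report (Theorem 3).
- Among networks in which the leaders reach every follower, we prove a dichotomy. The share of the first-best gain that can be guaranteed for all risk coefficients is one without cycles and zero with a cycle (Theorem 6).
- We determine the exact worst-case share of total welfare, which is $1/n$ for $n+1$ risk classes (Theorem 7).
- We show that a linear bonus on the peers' expected funds implements the first best on every network (Theorem 5).

The negative results allow randomization and unlimited report-based compensation. All proofs are in the appendix.

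## 2. Problem Formulation

This section describes the market and its participants, and then states the regulator's problem.

### 2.1 The Financial Market

There is a risk-free asset with interest rate $r$, and a risky asset with excess return $\nu>0$ and volatility $\sigma>0$. The finitely many investors are divided into leaders and a set $\mathscr F$ of followers. Investor $i$ holds $\pi_{i,t}$ in the risky asset, so her fund satisfies

$$dx_{i,t}=(rx_{i,t}+\nu\pi_{i,t})\,dt+\sigma\pi_{i,t}\,dz_t,\qquad x_{i,0}=0,$$

where $z$ is a Wiener process. Decisions are deterministic, square-integrable functions on $[0,T]$. The solutions in the works of Wang and Zhao belong to this class.

We call $y_{i,t}:=e^{r(T-t)}\pi_{i,t}$ the *exposure*. Investor $i$ has utility $\varphi_i(x)=-\alpha_i^{-1}e^{-\alpha_ix}$, with *risk coefficient* $\alpha_i>0$. Since $x_{i,T}$ is Gaussian, $\mathbb E\varphi_i(x_{i,T})=-\mu_i/\alpha_i$, where

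$$\mu_i=\exp\Big\{-\frac{\nu^2T}{2\sigma^2}+\frac{\alpha_i^2\sigma^2}{2}\int_0^T(y_{i,t}-s_i)^2dt\Big\},\qquad s_i:=\frac{\nu}{\alpha_i\sigma^2}.\tag{1}$$

### 2.2 The Leaders

A leader maximizes expected utility. By (1), she holds her *rational exposure* $s_i$ at all times.

### 2.3 The Followers

Follower $i$ assigns weights $w_{ij}\ge0$ to the investors, with $w_{ii}=0$ and $\sum_jw_{ij}=1$. Her *reference* is $m_{i,t}:=(Wy_t)_i=\sum_jw_{ij}y_{j,t}$. Her objective is

$$\mathbb E\varphi_i(x_{i,T})-\frac{\eta_i}{2}\int_0^T(y_{i,t}-m_{i,t})^2dt.\tag{2}$$

The *herd coefficient*, or *type*, $\eta_i$ is private and lies in a bounded open interval $\Theta_i\subset(0,\infty)$. All other parameters are public. We call $\eta\in\Theta:=\prod_i\Theta_i$ a *profile*.

Investor $j$ *influences* follower $i$ if there is a path $i=i_0,\dots,i_k=j$, with $k\ge1$, along which every $w_{i_{h-1}i_h}$ is positive. The network has a *cycle* if two distinct followers influence each other.

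### 2.4 The Regulator

**The Policy.** Fix $\rho\in(0,1)$. A policy is a vector $q\in[0,1]^{\mathscr F}$. Under $q$, follower $i$ invests as if her herd coefficient were

$$e_i=(1-\rho q_i)\eta_i,$$

and the followers play a Nash equilibrium of the resulting game. As in the incentive constraints of Wang and Zhao (2026), each follower evaluates the outcome by (2) with her true coefficient. We denote this payoff by $J_i(\eta,q)$. Policies are costless unless stated otherwise.

In Wang and Zhao (2026), the policy subtracts an amount determined by the report, whereas ours removes a fraction. With their linear policy utility, the two agree for every follower who is truthful or unregulated.

**The Compensation.** Follower $i$ receives a compensation $c_i$, measured in utility units. It is a pure transfer and may have any size or sign.

**The Reports.** Follower $i$ may report any $\hat\eta_i\in\Theta_i$. Wang and Zhao (2026) assume that followers only understate. We allow both directions because reports cannot be verified, and our negative results use both.

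### 2.5 The Overall Optimization Problem

A *mechanism* assigns to each reported profile $\hat\eta$ a lottery $Q(\hat\eta)$ over policies and compensations $c_i(\hat\eta)$. By the revelation principle (Myerson, 1979), it suffices to study truthful mechanisms. The ex post *incentive compatibility* (IC) and *individual rationality* (IR) constraints require, for all $i$, $\eta$ and $\hat\eta_i$,

$$\mathbb E_{Q(\eta)}J_i(\eta,q)+c_i(\eta)\ \ge\ \mathbb E_{Q(\hat\eta_i,\eta_{-i})}J_i(\eta,q)+c_i(\hat\eta_i,\eta_{-i}),\tag{IC}$$

$$\mathbb E_{Q(\eta)}J_i(\eta,q)+c_i(\eta)\ \ge\ J_i(\eta,0).\tag{IR}$$

The regulator maximizes the *social welfare* $S(\eta,q):=\sum_{i\in\mathscr F}\mathbb Ex_{i,T}$. The first-best welfare and the *economic gain* are

$$S^*(\eta):=\max_qS(\eta,q),\qquad g(\eta):=S^*(\eta)-S(\eta,0).$$

A policy attaining $S^*(\eta)$ is *first-best* at $\eta$. A mechanism is first-best if it selects such a policy with probability one at every profile.

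## 3. The Optimal Decision and Mechanism

We first solve the followers' game, then find the first-best policy, and finally decide when it can be implemented.

### 3.1 The Followers' Optimal Response

For a constant exposure $y$, the expected utility is $TU_i(y)$, where

$$U_i(y):=-\frac1{\alpha_iT}\exp\Big\{\frac{\nu^2T}{2\sigma^2}\big((y/s_i-1)^2-1\big)\Big\}.$$

Let $f_i:=-U_i'$, so that $f_i(y)=\alpha_i\sigma^2\mu_i\,(y-s_i)$. This function is smooth, vanishes at $s_i$, and is convex on $[s_i,\infty)$. Its derivative is bounded below by a positive constant. For $e>0$, let $b_i(e,m)$ be the unique solution $y$ of

$$f_i(y)=e\,(m-y).\tag{3}$$

**Theorem 1.** *For every $\eta$ and $q$, the followers' game has a unique equilibrium $y(\eta,q)$. Its exposures are constant in time and satisfy $y_i=b_i(e_i,m_i)$ for all $i\in\mathscr F$. In particular, $S=\nu T\sum_{i\in\mathscr F}y_i$.*

The equilibrium equations are those of Wang and Zhao (2025). Iterating the best responses converges to the equilibrium, so followers who see the posted decisions need not know one another's types.

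### 3.2 The First-Best Policy

Let $y^*(\eta)$ be the unique vector with $y_i^*=s_i$ for the leaders and

$$y_i^*=\max_{q_i\in[0,1]}b_i\big((1-\rho q_i)\eta_i,\,m_i^*\big),\qquad m_i^*:=(Wy^*)_i,\qquad i\in\mathscr F.\tag{4}$$

At the profile $\eta$, follower $i$ is *bold* if $s_i>m_i^*$, *cautious* if $s_i<m_i^*$, and *marginal* if $s_i=m_i^*$. We call this her *status*.

**Theorem 2.** *For every policy, $y(\eta,q)\le y^*(\eta)$ componentwise. A policy is first-best if and only if*

$$q_i=1\ \text{ for every bold } i,\qquad q_i=0\ \text{ for every cautious } i.\tag{5}$$

*The status of follower $i$ does not depend on $\eta_i$.*

With one leader and one follower, (5) is the switch rule of Wang and Zhao (2026) at zero cost. For linear responses, the corresponding facts are in Abebe et al. (2020, Section 5). We write $q^*(\eta)$ for the first-best policy that regulates exactly the bold followers.

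### 3.3 The IC Constraint

Under $q^*$, a follower's report never changes her own treatment, but it can change the treatment of others. The next theorem determines how she values that change.

**Theorem 3.** *Let $q$ be first-best at $\eta$, and let $\hat q$ be first-best at $(\hat\eta_i,\eta_{-i})$.*

*(a) If $i$ is bold or marginal at $\eta$, then $J_i(\eta,\hat q)\le J_i(\eta,q)$.*

*(b) If $i$ is cautious at $\eta$, then $J_i(\eta,\hat q)\ge J_i(\eta,q)$. The inequality is strict if $\hat q$ violates (5) at $\eta$ for some follower who influences $i$.*

Theorem 3 shows that bold followers share the regulator's interest and cautious followers oppose it. The first-best policy makes every reference as high as possible. A cautious follower already finds her reference too high, so she welcomes the mistakes that her lies cause. Two of her types may then each prefer the other's report, and a payment that deters one lie encourages the other.

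**Theorem 4.** *For a given market, the following are equivalent.*

*(a) Some first-best mechanism satisfies IC.*

*(b) The policy $q^*$ with suitable constant compensations satisfies IC and IR.*

*(c) There is no profile at which a cautious follower and a marginal follower influence each other.*

Theorem 4 shows that whenever any report-based compensation implements the first best, a constant one already does. Condition (c) holds on every acyclic network, where each follower is in fact indifferent among her reports under $q^*$.

**Remark 1.** Suppose that (c) fails. The impossibility of implementing the regulator's optimum survives each of the following changes.

1. The policy is subtractive, that is, $e_i=\eta_i-\rho q_i\hat\eta_i$.
2. Each regulated follower costs the regulator a sufficiently small fixed amount $\kappa>0$.
3. IC is weakened to Bayesian IC under an independent prior with full support, provided that the cautious follower in question is cautious at every profile.

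### 3.4 The Peer-Contingent Compensation

We now give the regulator one more instrument. A compensation is *peer-contingent* if $c_i$ may also depend on the expected terminal funds of the investors *other than* $i$, computed from their observed decisions. Such a payment does not involve $i$'s own decision, so the equilibrium of Theorem 1 is unchanged. In IC and IR, it is evaluated at the equilibrium that actually occurs.

Using ex post information to repair incentives is an idea of Riordan and Sappington (1988) and Mezzetti (2004). Here it takes a simple form. Let $s_{\max}:=\max_js_j$.

**Theorem 5.** *(a) On every network, the policy $q^*$ satisfies IC and IR with the compensation*

$$c_i=\chi_i+\frac{f_i(s_{\max})}{\nu}\sum_jw_{ij}\,\mathbb Ex_{j,T},\tag{6}$$

*where $\chi_i\ge0$ is a sufficiently large constant.*

*(b) Suppose that every follower receives positive weight from some other follower. Then every deterministic rule $\hat\eta\mapsto q(\hat\eta)$ satisfies IC and IR with nonnegative peer-contingent compensation.*

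Part (a) gives each follower a stake in the investors whom she imitates. The stake depends on neither the reports nor a prior. Part (b) covers other objectives, including arbitrary regulatory costs, but it uses discontinuous payments and requires exact observation.

## 4. Impact of Private Information on Social Welfare

We return to compensation based only on reports and ask how close to the first best the regulator can get. A mechanism *secures the share $\varepsilon$ of the gain* if

$$\mathbb E_{Q(\eta)}S(\eta,q)-S(\eta,0)\ \ge\ \varepsilon\,g(\eta)\qquad\text{for all }\eta\in\Theta.$$

**Theorem 6.** *Fix any $r,\nu,\sigma,T,\rho$ and $\Theta$, and any network in which every follower is influenced by a leader.*

*(a) If the network has no cycle, then for all risk coefficients some IC and IR mechanism secures the whole gain.*

*(b) If the network has a cycle, then for a nonempty open set of risk coefficient vectors no IC mechanism secures any positive share of the gain.*

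*(c) Suppose that all followers influence one another. Then no IC mechanism secures a positive share whenever $q=0$ is the unique first-best policy at one profile and $g>0$ at another.*

Theorem 6 shows that one cycle is enough, however small its weights and however narrow the type intervals. Part (c) shows that on a strongly connected network of followers, the failure occurs whenever the regulator is unsure whether intervention helps or harms.

We next consider the less demanding goal of guaranteeing a share of total welfare.

**Theorem 7.** *Let $n\ge1$.*

*(a) Suppose that the investors' rational exposures take the $n+1$ values $s^0<\dots<s^n$. Draw $k$ uniformly from $\{1,\dots,n\}$, and set $q_i=1$ if $s_i\ge s^k$ and $q_i=0$ otherwise. With suitable constant compensations, this mechanism satisfies IC and IR. On every network and at every profile, its expected welfare is at least $S^*(\eta)/n$.*

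*(b) For every $\varepsilon>0$, there is a market with one leader, $n+1$ followers on a single cycle, and $n+1$ distinct risk coefficients, in which every IC mechanism has expected welfare at most $(1/n+\varepsilon)S^*(\eta)$ at some profile.*

Theorem 7 shows that, in the worst case, reports and unlimited compensation add nothing to a lottery that ignores the reports. The market in (b) has a short horizon, $\rho$ close to one, and widely spread coefficients. Theorem 6 needs no such extremes.

Random thresholds are standard in online search (El-Yaniv et al., 2001), and part (a) resembles the guarantee for revenue-ordered assortments (Berbeglia and Joret, 2020). The main work is the matching bound in (b).

## 5. Conclusion

We have studied the regulation of herding on networks with private herd coefficients. Report-based compensation implements the first best exactly when no cautious follower and marginal follower can influence each other. A cycle can reduce the guaranteed share of the gain to zero, and the worst-case share of total welfare is exactly $1/n$ for $n+1$ risk classes. A linear stake in the peers' expected funds restores the first best. Decisions that react to realized prices, costly transfers, and the optimal Bayesian mechanism on a cyclic network are not treated here.

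## Appendix A. Proof of Theorems

### A.1 Preliminaries

By (3), $b=b_i(e,m)$ lies between $m$ and $s_i$, strictly so unless $m=s_i$. Moreover,

$$\partial_mb_i=\frac{e}{e+f_i'(b)},\qquad \partial_eb_i=\frac{m-b}{e+f_i'(b)}.\tag{A.1}$$

Thus $b_i$ strictly increases in $e$ if $m>s_i$, and strictly decreases in $e$ if $m<s_i$.

For fixed $\eta_i$ and $q_i$, define

$$\Phi_i(m):=U_i(b)-\tfrac12\eta_i(b-m)^2,\qquad b=b_i(e_i,m).$$

Once Theorem 1 is proved, $J_i=T\Phi_i(m_i)$. As $m$ moves away from $s_i$, both $|b-s_i|$ and $|b-m|=|f_i(b)|/e_i$ strictly increase. Hence $\Phi_i$ strictly increases on $(-\infty,s_i]$ and strictly decreases on $[s_i,\infty)$. If $q_i=0$, the envelope theorem gives

$$\Phi_i'(m)=-f_i(b).\tag{A.2}$$

Fix $\eta_{-i}$ and two types $\theta,\theta'$ of follower $i$. Adding their IC constraints cancels the compensation:

$$\mathbb E_{Q(\theta')}\big[J_i(\theta',q)-J_i(\theta,q)\big]\ \ge\ \mathbb E_{Q(\theta)}\big[J_i(\theta',q)-J_i(\theta,q)\big].\tag{A.3}$$

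Call $F_i:\mathbb R\to\mathbb R$ a *response* if it is strictly increasing, has Lipschitz constant less than one, and fixes $s_i$. By (A.1), each $b_i(e,\cdot)$ is a response. So is the function in (4),

$$B_i(m):=\begin{cases}b_i((1-\rho)\eta_i,m),&m\le s_i,\\ b_i(\eta_i,m),&m\ge s_i.\end{cases}$$

Given responses, consider the system $y_i=F_i((Wy)_i)$ for followers and $y_i=s_i$ for leaders. A *subsolution* satisfies it with $\le$ in place of $=$, and a *supersolution* with $\ge$.

**Lemma 1.** *(a) The system has a unique solution $y$, with entries in $[\min_js_j,\max_js_j]$.*

*(b) Every subsolution $v$ satisfies $v\le y$. If the $j$-th inequality is strict, then $v_j<y_j$. If $v_j<y_j$, then $(Wv)_i<(Wy)_i$ for every $i$ that $j$ influences. The reversed statements hold for supersolutions.*

*(c) The sign of $(Wy)_i-s_i$ does not depend on the response $F_i$.*

*Proof.* The right-hand side of the system is an order-preserving contraction in the maximum norm, and it preserves the stated cube. This proves (a).

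Iterating from a subsolution gives a nondecreasing sequence with limit $y$. This proves the first two claims in (b). If $v_j<y_j$ and $w_{ij}>0$, then $(Wv)_i<(Wy)_i$, and so $v_i\le F_i((Wv)_i)<y_i$. Induction along a path gives the third claim.

For (c), let $v$ solve the system with $i$ treated as a leader, so that $v$ does not depend on $F_i$. If $(Wv)_i>s_i$, then $v$ is a subsolution of the original system, and $(Wy)_i\ge(Wv)_i>s_i$. The case $(Wv)_i<s_i$ is symmetric. If $(Wv)_i=s_i$, then $y=v$. ∎

The contraction constants are locally uniform in the parameters, so $y(\eta,q)$ and $y^*(\eta)$ depend continuously on them. By Lemma 1(a), the payoffs $J_i$ are bounded on $\Theta\times[0,1]^{\mathscr F}$. Hence large constant compensations ensure IR.

### A.2 Theorem 1

By (1), each follower's objective is strictly concave in her exposure. Her optimality condition is

$$\alpha_i\sigma^2\mu_i(y_{i,t}-s_i)=e_i(m_{i,t}-y_{i,t})\quad\text{for almost every }t.$$

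At an equilibrium the $\mu_i$ are fixed positive numbers. These conditions then form a system with affine responses that do not depend on $t$. By Lemma 1(a), all exposures are constant. For constant exposures the conditions read $y_i=b_i(e_i,m_i)$, and Lemma 1(a) gives exactly one solution. It is an equilibrium by concavity. Finally, $\mathbb Ex_{i,T}=\nu\int_0^Ty_{i,t}\,dt=\nu Ty_i$. ∎

### A.3 Theorem 2

Every $y(\eta,q)$ is a subsolution of (4), so $y(\eta,q)\le y^*$. Equality holds if and only if $b_i(e_i,m_i^*)=B_i(m_i^*)$ for all $i$. By (A.1), this is condition (5). Since some policy satisfies (5), these are exactly the first-best policies. The last statement follows from Lemma 1(c), because $\eta_i$ enters (4) only through $B_i$. ∎

### A.4 Theorem 3

Let $\hat y:=y(\eta,\hat q)$ and $\hat m:=W\hat y$. By Theorem 2, $\hat y\le y^*(\eta)$, so $\hat m\le m^*(\eta)$.

The vectors $\hat y$ and $y^*(\hat\eta_i,\eta_{-i})$ are both equilibria under $\hat q$, for systems that differ only in the response of $i$. By Lemma 1(c) and Theorem 2, $\hat m_i-s_i$ therefore has the same sign as $m_i^*(\eta)-s_i$. We now use the shape of $\Phi_i$.

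- If $i$ is marginal, both payoffs equal $TU_i(s_i)$.
- If $i$ is bold, then $\hat q_i=q_i=1$ and $\hat m_i\le m_i^*<s_i$. Hence $\Phi_i(\hat m_i)\le\Phi_i(m_i^*)$.
- If $i$ is cautious, then $\hat q_i=q_i=0$ and $s_i<\hat m_i\le m_i^*$. Hence $\Phi_i(\hat m_i)\ge\Phi_i(m_i^*)$.

If $\hat q_j$ violates (5) at $\eta$, then

$$\hat y_j\le b_j\big((1-\rho\hat q_j)\eta_j,m_j^*\big)<B_j(m_j^*)=y_j^*.$$

When $j$ influences $i$, Lemma 1(b) gives $\hat m_i<m_i^*$. The inequality in the cautious case is then strict. ∎

### A.5 Theorem 4 and Remark 1

Clearly (b) implies (a).

*(a) implies (c).* Suppose that $i$ is cautious and $j$ is marginal at $\eta$, and that they influence each other. Fix $\eta_{-i}$ and choose $\theta<\eta_i<\theta'$ in $\Theta_i$. Follower $i$ is cautious at all three types.

By (A.1), the solution of (4) for a lower type of $i$ is a subsolution for a higher type, with strict inequality at $i$. Lemma 1(b) gives

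$$m_j^*(\theta)<s_j<m_j^*(\theta').$$

Thus every first-best policy has $q_j=1$ at $\theta$ and $q_j=0$ at $\theta'$. Since $j$ influences $i$, Theorem 3(b) shows that every first-best mechanism satisfies

$$\mathbb E_{Q(\theta)}J_i(\theta',q)>\mathbb E_{Q(\theta')}J_i(\theta',q),\qquad \mathbb E_{Q(\theta')}J_i(\theta,q)>\mathbb E_{Q(\theta)}J_i(\theta,q).\tag{A.4}$$

The sum of these inequalities contradicts (A.3).

*(c) implies (b).* Bold and marginal followers cannot gain from lying, by Theorem 3(a). Fix $\eta_{-i}$ such that $i$ is cautious, and let $j\ne i$ be a follower who influences $i$.

If $i$ does not influence $j$, then the equations that determine $m_j^*$ do not involve $\eta_i$. If $i$ influences $j$, then $m_j^*-s_j$ is continuous in $\eta_i$ and never vanishes, by (c). In both cases $q_j^*$ does not depend on $i$'s report. Neither does $q_i^*=0$. Since $J_i$ depends on the policy only through these entries, $i$ is indifferent among her reports. Large constants give IR. ∎

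*Proof of Remark 1.* For item 1, note that in (A.4) the only liar is unregulated and everyone else is truthful. The subtractive policy therefore gives the same equilibria.

For item 2, let $S_A$ be the largest welfare of a policy supported in $A\subseteq\mathscr F$. A policy with support $A$ that is optimal net of costs must attain $S_A$. Choose $\kappa|\mathscr F|$ smaller than every positive gap $S^*-S_A$ at the two profiles used in (A.4). At those profiles every such policy is then first-best, and (A.4) applies.

For item 3, Theorem 3(b) gives (A.4) with weak inequalities for every $\eta_{-i}$. By continuity, $j$ remains bold at $\theta$ and cautious at $\theta'$ on an open set of $\eta_{-i}$, where the inequalities are strict. Bayesian IC with independent types implies (A.3) averaged over $\eta_{-i}$, which is a contradiction. ∎

### A.6 Theorem 5

(a) The variable part of (6) equals $Tf_i(s_{\max})m_i$, and $f_i(s_{\max})\ge0$. By Theorem 2, the truthful report maximizes $m_i$. For a bold or marginal follower it also maximizes $J_i$, by Theorem 3(a).

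A cautious follower has $q_i^*=0$ after every report. Her total payoff is

$$T\big[\Phi_i(m_i)+f_i(s_{\max})m_i\big]+\chi_i.$$

By (A.2), its derivative in $m_i$ is $T[f_i(s_{\max})-f_i(b)]$, which is nonnegative for $m_i\le s_{\max}$. So the truthful report is optimal for her too. A large $\chi_i$ gives IR.

(b) Let $\bar J_i:=TU_i(s_i)$, which is an upper bound on $J_i$. Given the reports $\hat\eta$, the regulator predicts $\hat y:=y(\hat\eta,q(\hat\eta))$. She pays

$$c_i=\bar J_i-J_i(\hat\eta,q(\hat\eta))\ge0$$

if the actual exposures satisfy $y_l=\hat y_l$ for all $l\ne i$, and pays zero otherwise. Under truthful reports follower $i$ obtains $\bar J_i$, so IR holds.

For IC, it suffices to show that a unilateral lie always gives $c_i=0$. Suppose that $i$ lies and that $y_l=\hat y_l$ for all $l\neq i$. Take a follower $j$ with $w_{ji}>0$. Her response is the predicted one and is strictly increasing, so $(Wy)_j=(W\hat y)_j$. Hence $y_i=\hat y_i$.

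Now (3) holds at the same pair $(y_i,m_i)$ for two different values of $e$. This forces $y_i=m_i=s_i$. The predicted payoff is therefore $\bar J_i$, and $c_i=0$. ∎

### A.7 Theorem 6

Part (a) follows from Theorem 4. For the other parts we must exclude all mechanisms, including those that deliberately use a wrong policy to create incentives. The next lemma does this near a profile at which intervention just becomes useful.

**Lemma 2.** *Suppose that at some profile $\eta^\circ$ no follower is bold and the set $Z$ of marginal followers is nonempty. Suppose also that some cautious follower $i$ influences, and is influenced by, every member of $Z$. Then no IC mechanism secures a positive share of the gain.*

*Proof.* Fix $\eta_{-i}^\circ$, and let the type $\theta$ of $i$ vary near $\theta^\circ:=\eta_i^\circ$. Put $G(\theta,q):=S(\theta,q)-S(\theta,0)$. By (A.1) and the implicit function theorem, $y$, $G$ and $J_i$ are smooth in $(\theta,q)$.

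Write $q=q'+q''$, where $q'$ is supported on $Z$ and $q''$ off $Z$, and let $|\cdot|$ denote the sum of the entries. Below, $C_0$ and $C_1$ are sufficiently small and sufficiently large positive constants. We write $X\asymp|q'|$ for $C_0|q'|\le X\le C_1|q'|$. All estimates are uniform in $q$, and stars refer to $\eta^\circ$.

*Step 1: the cost of regulating outside $Z$.* Every follower $l\notin Z$ is cautious. By Theorem 2 and (A.1),

$$y_l^*-y_l(\theta^\circ,q)\ \ge\ b_l(\eta_l^\circ,m_l^*)-b_l\big((1-\rho q_l)\eta_l^\circ,m_l^*\big),$$

and the right-hand side is at least a positive constant times $q_l$. Since $y(\theta^\circ,q)\le y^*=y(\theta^\circ,0)$, we obtain

$$G(\theta^\circ,q)\le-C_0|q''|.\tag{A.5}$$

*Step 2: the effect of regulating inside $Z$.* By (5), $y(\theta^\circ,q')=y^*$ for every $q'$. In this step, restrict $W$ and all vectors to the followers. The derivative $d(q'):=\partial_\theta y(\theta^\circ,q')$ satisfies

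$$d(q')=\Lambda(q')Wd(q')+\zeta\mathbf 1_i,$$

where $\mathbf 1_i$ is the $i$-th unit vector and $\zeta=\partial_eb_i(\theta^\circ,m_i^*)>0$. The diagonal matrix $\Lambda(q')$ has entries $\lambda_l(q')=e_l/(e_l+f_l'(y_l^*))$, which stay in a compact subset of $(0,1)$.

The difference $\Delta:=d(0)-d(q')$ therefore equals

$$\Delta=\sum_{k\ge0}(\Lambda(q')W)^k\psi,\qquad \psi:=(\Lambda(0)-\Lambda(q'))\,Wd(0).$$

The vector $\psi$ vanishes off $Z$. For $l\in Z$, we have $(Wd(0))_l>0$ because $i$ influences $l$. Hence $\psi_l$ lies between two positive constant multiples of $q_l'$, and $\sum_l\Delta_l\asymp|q'|$. Since every member of $Z$ influences $i$, also $(W\Delta)_i\asymp|q'|$.

We have $q_i'=0$ and $f_i(y_i^*)>0$. Using (A.2), we conclude that

$$\begin{aligned}-\partial_\theta G(\theta^\circ,q')&=\nu T\sum_l\Delta_l\ \asymp\ |q'|,\\ \partial_\theta J_i(\theta^\circ,q')-\partial_\theta J_i(\theta^\circ,0)&=Tf_i(y_i^*)(W\Delta)_i\ \asymp\ |q'|.\end{aligned}\tag{A.6}$$

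*Step 3: what a positive share requires.* Replacing $q'$ by $q$ changes these derivatives by $O(|q''|)$. For small $h>0$, Taylor's formula with (A.5) and (A.6) gives

$$G(\theta^\circ+h,q)\le-\tfrac12C_0|q''|-C_0h|q'|+O(h^2),$$

$$G(\theta^\circ-h,q)\le-\tfrac12C_0|q''|+C_1h|q'|+O(h^2).$$

Fully regulating exactly $Z$ shows that $g(\theta^\circ-h)\ge C_0h-O(h^2)$.

Suppose that a mechanism secures a share $\varepsilon>0$. Let $\mathbb E_\pm$ denote expectation under its lottery at $\theta^\circ\pm h$. Both expected gains are nonnegative, and the one at $\theta^\circ-h$ is at least $\varepsilon C_0h-O(h^2)$. Since $|q'|$ is bounded, it follows that

$$\mathbb E_\pm|q''|=O(h),\qquad \mathbb E_+|q'|=O(h),\qquad \mathbb E_-|q'|\ge\varepsilon C_0/C_1-O(h).\tag{A.7}$$

*Step 4: what IC requires.* Define

$$R(q):=\frac{J_i(\theta^\circ+h,q)-J_i(\theta^\circ-h,q)}{2h}-\partial_\theta J_i(\theta^\circ,0).$$

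By (A.6), $R(q)$ lies between $C_0|q'|$ and $C_1|q'|$, up to an error $O(|q''|+h)$. By (A.7),

$$\mathbb E_+R=O(h),\qquad \mathbb E_-R\ge\varepsilon C_0^2/C_1-O(h).$$

But (A.3) requires $\mathbb E_+R\ge\mathbb E_-R$, which fails for small $h$. ∎

*Part (b).* Let $i\ne j$ influence each other, and fix any $\eta^\circ\in\Theta$. Choosing risk coefficients is the same as choosing rational exposures. Take $0<s_-<s_+$. Give all leaders the value $s_+$ and all followers except $j$ the value $s_-$, and let $s_j$ range over $[s_-,s_+]$.

Consider the unregulated equilibrium. The constant vector $s_-$ is a subsolution, strict at the leaders, so $m_l>s_-$ for every follower $l$. The constant vector $s_+$ is a supersolution, strict at $i$, so $m_j<s_+$. By the intermediate value theorem, we can choose $s_j$ so that $m_j=s_j$ at $\eta^\circ$.

By (A.1) and Lemma 1, the unregulated $m_j$ strictly increases in $\eta_i$. Take a compact interval of types of $i$ with $\eta_i^\circ$ in its interior. Then $m_j-s_j$ has opposite signs at the two ends, while $m_l>s_l$ throughout for all $l\ne j$.

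These strict inequalities persist for all nearby risk coefficient vectors. For each such vector, some type in the interval gives $m_j=s_j$. At that profile the unregulated equilibrium solves (4), so $j$ is marginal and all other followers are cautious. Lemma 2 applies with $Z=\{j\}$.

*Part (c).* Let $\Psi(\eta):=\min_{l\in\mathscr F}\big(m_l(\eta,0)-s_l\big)$. If $\Psi(\eta)\ge0$, the unregulated equilibrium solves (4), and $g(\eta)=0$. Hence $\Psi<0$ at the profile where $g>0$. By Theorem 2, $\Psi>0$ at the profile where $q=0$ is the unique first-best policy.

Since $\Theta$ is connected, $\Psi(\eta^\circ)=0$ for some $\eta^\circ$. At this profile no follower is bold and some follower is marginal. If all were marginal, then $y=s$ would be the equilibrium at every profile, contradicting $\Psi>0$. So some follower is cautious, and Lemma 2 applies. ∎

### A.8 Theorem 7(a)

The mechanism ignores the reports, so IC holds, and large constants give IR.

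Let $y^k$ be the equilibrium under the $k$-th policy. Put $v^k:=\min(y^k,s^k)$ componentwise, and $v:=\sum_{k=1}^nv^k$. We show that $v$ is a supersolution of (4). Lemma 1(b) then gives $\sum_ky^k\ge v\ge y^*$, which proves the welfare bound.

For a leader $i$ with $s_i=s^p$, the term with $k=\max(p,1)$ equals $s_i$. Hence $v_i\ge s_i$.

For a follower $i$, let $m^k:=(Wv^k)_i\in[s^0,s^k]$ and $\bar m:=\sum_km^k=(Wv)_i$. Let $e_i^k$ be her coefficient under the $k$-th policy. By monotonicity,

$$v_i^k\ge\min\{b_i(e_i^k,m^k),\,s^k\}.\tag{A.8}$$

Define $H(m):=\min\{m,b_i(\eta_i,m)\}$ for $m\ge0$. On $[0,s_i]$ this is the identity. On $[s_i,\infty)$ it is the inverse of the increasing convex function $y+f_i(y)/\eta_i$, and its slope is less than one. So $H$ is concave with $H(0)=0$, and hence subadditive.

We have $v_i^k\ge H(m^k)$ for every $k$. If $s_i<s^k$, this follows from (A.8), $e_i^k=\eta_i$ and $m^k\le s^k$. If $s_i\ge s^k$, then $m^k\le s_i$, and both terms in the minimum in (A.8) are at least $m^k$.

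If $\bar m\ge s_i$, subadditivity gives

$$v_i\ge\sum_kH(m^k)\ge H(\bar m)=B_i(\bar m).$$

If $\bar m<s_i$, then $s_i=s^p$ for some $p\ge1$, and every $m^k$ is less than $s_i$. By (A.8), $v_i^p\ge B_i(m^p)$. For the other indices, $v_i^k\ge H(m^k)=m^k$. Since $B_i$ is $1$-Lipschitz,

$$v_i\ge B_i(m^p)+(\bar m-m^p)\ge B_i(\bar m).\qquad∎$$

### A.9 Theorem 7(b)

We build a market in which the type of follower $0$ determines which of the other $n$ followers should be regulated. The incentives of follower $0$ bound the second moment of the achieved welfare share by about $1/n$, on average over profiles. The incentives of the other followers force this share to be nearly zero or nearly one, so its first moment obeys the same bound.

*Step 1: the market.* Fix an integer $L\ge1$ and a number $M\ge2$. Put

$$A:=n+L+2,\qquad K:=M^{A(n+1)},\qquad \rho:=1-1/K.$$

The followers are $0,\dots,n$, with $s_k=M^k$, and the leader has rational exposure $1$. The horizon is $T=\tau$, where $\tau>0$ is small. Follower $k$ puts weight $\tau^2$ on the leader and weight $1-\tau^2$ on follower $k+1$, with indices modulo $n+1$.

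Write $\eta_k=\alpha_k\sigma^2/(\tau t_k)$. We use the finite grid of profiles $(j,\ell)$, with $j\in\{0,\dots,n\}$ and $\ell\in\{0,\dots,L\}^n$, given by

$$t_0=M^{A(n+1-j)-L-1},\qquad t_k=M^{-Ak-\ell_k}\quad(1\le k\le n).$$

Choose the intervals $\Theta_k$ to contain these types. For a policy $q$, let

$$p_k:=\frac{t_k}{1-\rho q_k}\in[t_k,Kt_k],\qquad Y:=\frac{\sum_{k=0}^np_ks_k}{\sum_{k=0}^np_k}.$$

First let $\tau\to0$ with $M$ and $L$ fixed. The following estimates are uniform over the grid and all policies. Exposures lie in $[1,M^n]$, so $\mu_k=1+O(\tau)$. Equation (3) becomes

$$m_k-y_k=\tau p_k\mu_k(y_k-s_k).$$

Since $m_k=(1-\tau^2)y_{k+1}+\tau^2$, we get $y_{k+1}-y_k=O(\tau)$. Summing over $k$, the left-hand sides total $O(\tau^2)$, so $\sum_kp_k(y_k-s_k)=O(\tau)$. The herding term in $J_k$ is $\eta_k\tau(y_k-m_k)^2/2=O(\tau^2)$. Expanding (1), we obtain

$$y_k=Y+O(\tau),\qquad J_k=-\frac{e^{-\nu^2\tau/(2\sigma^2)}}{\alpha_k}-\frac{\alpha_k\sigma^2\tau}{2}\big[(Y-s_k)^2+O(\tau)\big].$$

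Fix $\tau$ so small that both $O(\tau)$ terms are at most $1/M$ in absolute value. After dropping constants and rescaling payoffs and compensations, follower $k$ has payoff $-(Y-s_k)^2$, up to an error of at most $1/M$.

From now on, $O(\cdot)$ has constants that depend only on $n$ and $L$.

*Step 2: welfare.* At the profile $(j,\ell)$, for every policy and every $k>j$,

$$\frac{p_ks_k}{p_0}\le\frac{Kt_kM^n}{t_0}\le M^{A(j-k)+n+L+1}\le\frac1M.$$

For $j=0$, this gives $Y=1+O(1/M)$. For $j\ge1$, we also use $s_k/s_j\le1/M$ for $k<j$, and get

$$\frac{Y}{s_j}=\xi_{j,\ell}(q)+O(1/M),\qquad \xi_{j,\ell}(q):=\frac{p_j}{p_0+\dots+p_n}.\tag{A.9}$$

If only follower $j$ is regulated, with $q_j=1$, then $p_j\ge Mt_0$. Moreover, $t_0\ge1\ge t_k$ for $k\ge1$, so this policy has $\xi_{j,\ell}\ge1-n/M$.

Now take any IC mechanism, and let $\mathbb E_{j,\ell}$ denote expectation under its lottery at $(j,\ell)$. For $j\ge1$, the preceding estimates give

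$$\frac{\mathbb E_{j,\ell}S}{S^*}\le\mathbb E_{j,\ell}\,\xi_{j,\ell}+O(1/M).\tag{A.10}$$

*Step 3: the incentives of follower $0$.* Fix $\ell$ and $j\ge1$. Divided by $s_j^2$, her payoff is $-\xi_{j,\ell}^2+O(1/M)$ at type $j$, and $O(1/M)$ at type $0$. Applying (A.3) to these two types gives

$$\mathbb E_{j,\ell}\,\xi_{j,\ell}^2\le\mathbb E_{0,\ell}\,\xi_{j,\ell}^2+O(1/M).$$

For a fixed policy, $p_1,\dots,p_n$ do not depend on $j$. Hence

$$\sum_{j=1}^n\xi_{j,\ell}^2\le\sum_{j=1}^n\frac{p_j}{p_1+\dots+p_n}=1.$$

The lottery at $(0,\ell)$ is the same for every $j$, so

$$\sum_{j=1}^n\mathbb E_{j,\ell}\,\xi_{j,\ell}^2\le1+O(1/M).\tag{A.11}$$

*Step 4: the incentives of follower $j$.* Fix $j\ge1$ and all entries of $\ell$ except $\ell_j$. Write $\xi_h$ and $\mathbb E_h$ for $\xi_{j,\ell}$ and $\mathbb E_{j,\ell}$ when $\ell_j=h$. By (A.9), the payoff of follower $j$ at level $h$, divided by $s_j^2$, is $-(1-\xi_h)^2+O(1/M)$.

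Let $V_h$ be her truthful payoff on this scale, including compensation. Level $h-1$ does not gain by reporting $h$, and level $L$ does not gain by reporting $0$. Therefore

$$V_{h-1}\ge V_h+\mathbb E_h\big[(1-\xi_h)^2-(1-\xi_{h-1})^2\big]-O(1/M)\qquad(1\le h\le L),$$

$$V_L\ge V_0-1-O(1/M).$$

Adding these $L+1$ inequalities gives

$$\sum_{h=1}^L\mathbb E_h\big[(1-\xi_h)^2-(1-\xi_{h-1})^2\big]\le1+O(1/M).$$

For a fixed policy, passing from level $h$ to level $h-1$ multiplies $p_j$ by $M$. Thus

$$1-\xi_{h-1}=\frac{1-\xi_h}{1+(M-1)\xi_h}\le\frac{1-\xi_h}{1+\xi_h}.$$

Since $1-(1+\xi)^{-2}\ge\xi^2/2$ on $[0,1]$, each bracket above is at least $(\xi_h-\xi_h^2)^2/2$. The Cauchy–Schwarz inequality yields

$$\frac1L\sum_{h=1}^L\mathbb E_h\big[\xi_h-\xi_h^2\big]\le\sqrt{2/L}+O(1/M).\tag{A.12}$$

*Step 5: averaging.* Average uniformly over $j\in\{1,\dots,n\}$ and $\ell\in\{1,\dots,L\}^n$. By (A.11) and (A.12), the average of $\mathbb E_{j,\ell}\,\xi_{j,\ell}$ is at most $1/n+\sqrt{2/L}+O(1/M)$. By (A.10), some profile therefore satisfies

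$$\frac{\mathbb ES}{S^*}\le\frac1n+\sqrt{\frac2L}+O(1/M).$$

The constants do not depend on the mechanism. Choosing first $L$ and then $M$ large makes the right-hand side at most $1/n+\varepsilon$. ∎
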